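# Discrepancy Determines Which Littlestone Classes Can Be Tracked in Small Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classes of rules over a large, known address space can be tracked with little memory when the labels are noisy and the best rule changes. We answer this, up to subpolynomial factors, for every class of finite Littlestone dimension. On $N$ addresses and $T$ rounds, regret $(NT)^{o(1)}\sqrt T$ is achievable with probability $2/3$ in $(NT)^{o(1)}$ bits if and only if the class has combinatorial discrepancy at most $N^{o(1)}$. The upper bound holds on every time interval of any sequence fixed in advance, and extends to decision trees of subpolynomial size built from the class. The lower bound holds for i.i.d. data and for learners whose predictions need not come from the class. Memory means the state carried between rounds, and we make no claim about running time. The main tool is a covering lemma that extracts, from low discrepancy alone, a system of blocks that can play the role of IP prefixes.

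## 1 Introduction

Venkataraman, Blum, Song, Sen and Spatscheck [24] showed how to follow the changing malicious regions of the Internet while storing only a small part of the address tree. Their algorithm attaches experts to IP prefixes and uses paging to decide which prefixes to keep. It relies on a special feature of the address hierarchy: every address lies in few prefixes, and every small tree is assembled from few prefixes.

In this paper we ask which other rule classes can be tracked in small space. For classes of finite Littlestone dimension the answer is given by discrepancy. If the discrepancy is subpolynomial, the class has a hierarchy of blocks on which experts and paging achieve nearly optimal regret. Otherwise no small-space learner achieves such regret, even on i.i.d. data.

### 1.1 Background

Without a memory bound, a class can be learned online exactly when its Littlestone dimension is finite, and the regret is then about $\sqrt T$ [2, 16]. For prunings of a fixed tree, Helmbold and Schapire [15] gave an efficient algorithm. The algorithm of [24] adds tracking and a space bound. With $O(k\epsilon^{-2}\log(k/\epsilon))$ leaves, it comes within a factor $1+3\epsilon$ of the mistakes of the best changing $k$-leaf tree, up to additive terms.

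Memory is now well understood for unstructured classes. With $n$ experts and $S$ bits, the regret against an oblivious adversary is $\tilde\Theta(\sqrt{nT/S})$ in the nontrivial range of parameters [19, 20, 23]. Polylogarithmic memory also gives regret $\tilde O(\sqrt{n|I|})$ on every time interval $I$ [6]. In small space these bounds are polynomial in the number of rules. Peng and Rubinstein [19] ask what can be gained from structure, and name bounded Littlestone dimension as a case of interest.

The size and the Littlestone dimension of a class do not settle the matter. The single points of a projective plane with $N$ points form a class with $N$ members and Littlestone dimension at most two, and so do its lines. We will see that the first class can be tracked at nearly the optimal rate in subpolynomial space, and the second cannot.

### 1.2 Contributions

Our bounds use the factorization norm $\gamma$ of the class, which equals its hereditary discrepancy up to logarithmic factors [18].

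* **An algorithm (Theorem 3.6).** Fix the Littlestone dimension and $\epsilon>0$. Boolean combinations of $k$ rules can be tracked with $Q=N^\epsilon\,\mathrm{poly}(k,\gamma,\log NT)$ bits. With high probability against an oblivious adversary, the regret is at most $Q\sqrt{|I|}$ on every interval $I$.
* **A lower bound (Theorem 5.1).** For every class and every $S$-bit learner, if $T$ is a large enough polynomial in $N$ and $S$, some i.i.d. source forces regret about $\gamma\sqrt{T/S}-O(\sqrt T)$ with probability $1/2$.
* **A characterization (Theorem 5.2).** For classes of finite Littlestone dimension, three properties coincide: subpolynomial discrepancy, near-optimal small-space learning from i.i.d. data, and near-optimal small-space tracking against an oblivious adversary.

The algorithm rests on a covering lemma for arbitrary set systems (Lemma 3.1), whose dependence on $\gamma$ is polynomial.

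## 2 Definitions and Preliminaries

An *address space* is a finite set $X$ of size $N\ge2$. A *class* $H$ is a nonempty family of subsets of $X$, which we identify with their indicator functions. For $Y\subseteq X$, let $H_k(Y)$ consist of the restrictions to $Y$ of all Boolean combinations of at most $k$ members of $H$. It includes every decision tree with $k$ tests from $H$. We write $\log$ for $\log_2$.

In round $t\le T$, where $T\ge2$, the learner sees $x_t\in X$, predicts $p_t\in\{0,1\}$, and then sees $y_t\in\{-1,+1\}$. The prediction $1$ is correct when $y_t=+1$. On an interval $I$ of rounds, the learner's mistakes exceed those of a rule $f$ by
$$\langle y,f-p\rangle_I:=\sum_{t\in I}y_t\,(f(x_t)-p_t).$$
This is the *regret* to $f$ on $I$. We call $\langle y,p\rangle_I$ the *gain* of $p$, and omit $I$ when it is the whole sequence. Throughout, the sequence is independent of the learner's coins.

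A learner *uses $S$ bits* if everything it carries from one round to the next, including stored randomness, fits in $S$ bits. Its program may depend on $X$, $H$ and $T$, and computation within a round is unrestricted. In particular, read-only tables derived from $H$ before any data arrive are not charged.

The *Littlestone dimension* of $H$ is the largest depth of a complete binary tree with nodes labeled by points such that every root-to-leaf sequence of membership answers is realized by a member of $H$. We also need the dual notion. Define the *rank* of $Y\subseteq X$ as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. The set $Y$ has rank at least $j+1$ if, for some $h\in H$, both $Y\cap h$ and $Y\setminus h$ have rank at least $j\geq0$. Rank is monotone under inclusion.

If $H$ has Littlestone dimension at most $d$, then the rank of $X$ is bounded by a function of $d$ alone (see [4]). Also $|H|\le(N+1)^d$, by the Sauer–Shelah lemma.

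The *discrepancy* of $H$ on $Y$ is $\min_{\chi:Y\to\{\pm1\}}\max_{h\in H}|\sum_{x\in h\cap Y}\chi(x)|$, and $\operatorname{herdisc}(H)$ is its maximum over $Y\subseteq X$. The *factorization norm* $\gamma_2(H)$ is the least $\gamma$ for which there are vectors of length at most $\sqrt\gamma$ with $h(x)=\langle u_h,v_x\rangle$ for all $h$ and $x$. Deleting sets or points does not increase it. Finally, $\operatorname{detlb}(H)$ is the maximum of $|\det A|^{1/m}$ over all $m$ and all $m\times m$ submatrices $A$ of the incidence matrix.

**Fact 2.1** ([17, 18]). *For an absolute constant $C$,*
$$\operatorname{detlb}(H)\le\gamma_2(H)\le C\log N\cdot\operatorname{detlb}(H),$$
$$\tfrac12\operatorname{detlb}(H)\le\operatorname{herdisc}(H)\le C\sqrt{\log(2|H|)}\cdot\gamma_2(H).$$

## 3 Algorithms and Analysis

The algorithm is recursive. On a set of addresses, every rule takes a default value outside a few *blocks*, and each block has smaller rank than the set itself. We run learners recursively inside a small cache of blocks and combine their predictions.

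Four questions arise. (1) Where do the blocks come from? (2) How does a guarantee for a fixed rule become a tracking guarantee? (3) Which blocks should stay in the cache? (4) How can we match the best rule when the cache may never hold its blocks? We treat these as separate subproblems.

In this section we enlarge $T$ if necessary so that $T\ge\max(N,100)$, and put $\lambda=\lceil6\log T\rceil$. Subroutines make fractional predictions $p_t\in[0,1]$ and accept labels $y_t\in[-1,1]$.

For $Q\geq1$, a *$Q$-tracker* for a class $F$ is a subroutine that uses at most $Q$ bits, including its own clock, and has the following guarantee. On every fixed sequence of length at most $T$, with probability at least $1-T^{-3}$,
$$\langle y,f-p\rangle_I\le Q\sqrt{|I|}\qquad\text{for all }f\in F\text{ and all intervals }I.$$
We then say that the tracker *succeeds*. Always predicting $0$ is a $\sqrt T$-tracker for any class.

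### 3.1 Subproblems of the Algorithm

**Finding the Blocks** The following lemma supplies a substitute for the prefixes. It is proved in Section 4.

**Lemma 3.1** *For every $\epsilon>0$ there is $C$ such that the following holds. Let $\mathcal A$ be a family of subsets of $Y$ with $|\mathcal A|,|Y|\le M$ and $\gamma_2(\mathcal A)\le\gamma$, where $M,\gamma\ge2$. Put $P=\lceil\gamma^CM^\epsilon\rceil$. Then $Y$ can be partitioned into at most $1+\log M$ parts, and each part $Y'$ has a family of subsets, called blocks, such that:*

1. *every point of $Y'$ lies in at most $P$ blocks;*
2. *for every $A\in\mathcal A$, the set $A\cap Y'$ is covered by at most $P$ blocks;*
3. *every block has the form $(A_0\cap Y')\setminus(A_1\cup\dots\cup A_j)$ with $A_0,\dots,A_j\in\mathcal A$ and $j<P$.*

**Following a Changing Rule** We use the standard reduction to sleeping experts on dyadic intervals [5, 8]. A *stream* is a sequence of predictions, one per round.

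**Lemma 3.2** *Suppose that for each $n\le T$ some algorithm uses at most $Q$ bits and outputs at most $Q$ streams, with this property: for every fixed sequence of length $n$ and every $f\in F$, with probability at least $1/2$ some stream has regret at most $Q\sqrt n$ to $f$. Then $F$ has an $O(Q\lambda^3)$-tracker.*

*Proof.* We may assume $Q\le T$. On each dyadic interval $J\subseteq[T]$ run $\lambda$ independent copies with $n=|J|$. With probability at least $1-T^{-3}$, every completed $J$ has a stream whose regret to the best rule on $J$ is at most $Q\sqrt{|J|}$.

Give a stream $e$ on $J$ the rate $\eta_e=1/(2\sqrt{|J|})$ and the initial weight $w_e=1$. Predict the average of the current streams with weights $\eta_ew_e$. Then multiply $w_e$ by $1+\eta_ey_t(p_{e,t}-p_t)$, and round it down with relative error at most $T^{-2}$. In floating point a weight takes $O(\lambda)$ bits.

The total weight of all past, current and future streams never increases, so $\ln w_e=O(\lambda)$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, the regret to $e$ on $J$ is $O(\lambda\sqrt{|J|})$. Every interval is a disjoint union of dyadic intervals with at most two of each length, which gives the regret bound. Only $O(\lambda^2)$ copies run at once, which gives the memory bound. ∎

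We record three consequences.

* **(a)** The class $\{\emptyset,Y\}$ has an $O(\lambda^3)$-tracker.
* **(b)** If $F$ has a $Q$-tracker, then $F$ together with its complements has an $O(Q\lambda^3)$-tracker. Run a second copy on the labels $-y_t$ and output one minus its prediction.
* **(c)** If $Y$ is partitioned into $s$ parts and the restriction of $F$ to each has a $Q$-tracker, then $F$ has an $O(sQ\lambda^3)$-tracker.

**Choosing the Cached Blocks** Let $\mathcal B$ be a family of nonempty subsets of $Y\subseteq X$, with each point in at most $D$ of them, where $1\le D\le T$. Suppose each $B\in\mathcal B$ has a class $F_B$ of subsets of $B$ with a $Q$-tracker. Put $R=Q+10\ln T$. A round with $x_t\in B$ is a *visit* to $B$.

We first make it almost free to try a block, using the multiplicative comparison with a benchmark from [11, 22]. Fix a scale $\ell\le T$, and put $u=R\sqrt\ell$ and $\eta=1/(2\sqrt\ell)$. A *trial* on $B$ consists of a fresh tracker for $F_B$, a weight $w$ that starts at $T^{-4}$, and a *score* that starts at $0$. It begins in the round after its creation and predicts $0$ outside $B$.

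On a visit, if the tracker predicts $g$, the trial predicts $wg$. It passes $y_t$ to the tracker and computes
$$z=y_tg,\qquad w'=w(1+\eta z),\qquad o=\max(0,w'-1).$$
The new weight is $w'$ clipped to $[T^{-4},1]$ and rounded down to a multiple of $T^{-7}$. The score increases by $o/\eta$, rounded down to a multiple of $1/T$.

**Lemma 3.3** *The gain of a trial since its creation is always at least its score minus $T^{-3}$. If its tracker succeeds, then its score rises by at least $u$ over any $\ell$ consecutive visits on which some $f\in F_B$ has gain at least $2u$.*

*Proof.* Clipping from below adds at most $\eta T^{-4}$. Hence
$$\eta wz=w'-w\ge w_{\rm new}-w+o-\eta T^{-4}.$$
Summing proves the first claim, because the weight never falls below its initial value.

For the second claim, note that $\ln w_{\rm new}\ge\ln w+\eta z-\eta^2-o-2T^{-3}$. Over the $\ell$ visits, $\ln w$ rises by at most $4\ln T$. So the score rises by at least $\sum z-10\sqrt\ell\ln T$, including all rounding errors. The tracker ensures $\sum z\ge2u-Q\sqrt\ell$. ∎

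The *scout* in Figure 1 manages a pool of trials. As in [19, 20], it samples candidates and evicts those that others have outperformed. Here a trial is compared only with younger trials, much as in sliding-window histograms [9]. Creating a trial therefore has no effect on the trials that could evict it.

> **SCOUT** (length $n\le T$, integer $K$ with $64\le K\le T$)
>
> **Initialize.** Choose $\ell$ and $m$ independently and uniformly among the powers of two in $[2,T]$. All trials use scale $\ell$. The *credit* of a pool trial $\tau$ is $c_\tau=1+\lfloor\text{score}/u\rfloor$. It is frozen if $\tau$ is evicted.
>
> **Predict.** Output two streams. The value $a_t$ is the sum of the predictions of the pool trials, divided by $D\lambda$. The value $b_t$ is the sum of the predictions of the permanent trials, divided by $128K$.
>
> **Update.**
> 1. Update all current trials.
> 2. For each $B\ni x_t$, in a fixed order, create a pool trial on $B$ with probability $q=1/\sqrt{Dn\ell}$.
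> 3. Each new unit of credit, including a trial's first, *nominates* its block independently with probability $\min(1,128/m)$. Each of the first $128K$ nominations creates a new *permanent* trial on that block. Permanent trials earn no credit.
> 4. For a pool trial $\tau$, let $V_\tau$ be the total credit of all pool trials created after it, evicted or not. Let $V'_\tau$ be the part of this credit earned on the block of $\tau$. Evict $\tau$ if $V_\tau/K+V'_\tau>c_\tau$.

Figure 1: The scout.

**Lemma 3.4** *The scout uses $O(K\lambda(Q+\lambda))$ bits. Its streams take values in $[0,1]$, and each always has gain at least $-1$. Fix a sequence of length $n$ on which, for some block $B^*$, some $f\in F_{B^*}$ has gain $\Gamma\ge64\lambda R\sqrt{Dn}$. Then with probability at least $\lambda^{-2}$,*
$$\text{(A)}\quad\langle y,a\rangle\ge\frac{K\Gamma}{128D\lambda^2}-1\qquad\text{or}\qquad\text{(B)}\quad\langle y,b\rangle\ge\frac{\Gamma}{512K\lambda}-1 .$$

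*Proof.* *Size of the pool.* The total credit is at most $DT(T+1)\le2T^3$. List the surviving pool trials from youngest to oldest. From one to the next, $V_\tau$ grows by at least $c_\tau\ge\max(1,V_\tau/K)$. So there are $O(K\lambda)$ of them. The same argument with $V'_\tau$ shows that at most $\lambda$ share a block, and hence $a_t\le1$.

There are at most $DN\le T^2$ blocks, so a trial takes $Q+O(\lambda)$ bits. This proves the memory bound. The gains are at least $-1$ by Lemma 3.3.

*Choice of scale.* Number the visits to $B^*$ consecutively. Call a dyadic interval $J$ of these numbers *profitable* if $f$ gains at least $2R\sqrt{|J|}$ on it. Single visits are not profitable, so the maximal unprofitable dyadic intervals partition the visits.

Those with no parent inside the range of visits have distinct lengths, and contribute at most $7R\sqrt n\le\Gamma/2$ to $\Gamma$. Each of the others has a profitable parent. The unprofitable children of a parent of length $\ell$ contribute at most $3R\sqrt\ell$ together. Hence, for some $\ell\ge2$, there are at least $\Gamma/(6R\sqrt\ell\log T)$ profitable intervals of length $\ell$.

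Round their number down to a power of two $m$. We obtain disjoint profitable intervals $J_1<\dots<J_m$ with
$$mu\ge\Gamma/(2\lambda),\qquad\text{and therefore}\qquad m\ge32\sqrt{Dn/\ell}\ge32. \tag{1}$$
The scout picks this pair $(\ell,m)$ with probability at least $2\lambda^{-2}$. We condition on this and show that (A) or (B) holds with probability at least $1/2$.

*The pool earns credit.* Let $e_i$ be the round in which $J_i$ ends, with $e_0=0$, and let $t^*=e_{m/2}$. Let $V(t)$ be the total credit earned by the end of round $t$, and $V^*(t)$ the part earned on $B^*$. Put $\Psi=V/K+V^*$. We claim that
$$\Pr[\Psi(t^*)\le m/16]\le T^{-2}+e^{-4}. \tag{2}$$

Fix in advance the tracker coins of every pool trial that could be created. Except with probability $T^{-2}$, all these trackers on $B^*$ would succeed if run to the end. Assume that they would.

A *candidate* is a potential trial on $B^*$ created during one of $J_1,\dots,J_{m/4}$. It is *viable* if, once created, it would survive round $t^*$. By induction from the youngest trial, the history of a trial once created depends only on the creation coins of younger trials. The same is therefore true of viability.

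Suppose $\Psi(t^*)\le m/16$. Then no viable candidate was created, since it would have earned credit at least $m/4$ by Lemma 3.3.

Call $i\le m/4$ *bad* if some candidate in $J_i$ is not viable. That candidate would be evicted in a round of $(e_{j-1},e_j]$, for some $j$ with $i\le j\le m/2$. Its credit would then be at least $\max(1,j-i)\ge(j-i+1)/2$. The younger trials that would evict it behave the same whether or not it is created, and they earn all their credit after round $e_{i-1}$. Thus
$$\Psi(e_j)-\Psi(e_{i-1})>(j-i+1)/2 .$$

Take the window $[i,j]$ of the first bad index, then the window of the first bad index beyond $j$, and so on. These windows are disjoint and cover all bad indices. So at most $2\Psi(t^*)\le m/8$ indices are bad, and at least $m\ell/8$ candidates are viable.

Now reveal the creation coins from youngest to oldest. The viability of a candidate is known before its own coin is revealed. The probability that at least $m\ell/8$ candidates are viable and none of them is created is therefore at most $(1-q)^{m\ell/8}$. By (1) this is at most $e^{-4}$, which proves (2).

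*Credit yields gain.* The expected number of pool trials ever created is at most $qDn\le m/32$. So at most $m$ are created, except with probability $1/32$. Assume this, and assume $\Psi(t^*)>m/16$.

If $V(t^*)\ge Km/32$, the scores of the pool trials sum to at least $u(Km/32-m)\ge Kmu/64$. Lemma 3.3 and (1) give (A).

Otherwise $V(t^*)<Km/32$ and $V^*(t^*)\ge m/32$. The nomination coins do not affect the pool. By round $t^*$, the block $B^*$ is nominated except with probability $e^{-4}$, and there are at most $128K$ nominations except with probability $1/32$. A permanent trial on $B^*$ then runs through $J_{m/2+1},\dots,J_m$. Except with probability $T^{-3}$, its score reaches $mu/2$, which gives (B).

The failure probabilities sum to less than $1/2$. ∎

**Matching the Best Rule** The scout may recover only a fraction of the available gain, and on blocks that the best rule does not use. We stack scouts in stages, as in online boosting [3]. Each stage adds new pieces to the prediction and trims the pieces added earlier.

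**Lemma 3.5** *Let $\mathcal B$ be a family of subsets of $Y\subseteq X$ with each point in at most $D$ of them, and let each $B\in\mathcal B$ have a class $F_B$ of subsets of $B$ with a $Q$-tracker. Suppose every $f\in F$ is a disjoint union of at most $k$ members of $\bigcup_BF_B$. Suppose also that $B\in F_B$ and $f\cap B\in F_B$ for all $B\in\mathcal B$ and $f\in F$. Then $F$ has a $(kD\lambda)^{O(1)}Q$-tracker.*

*Proof.* Set
$$K=256kD\lambda^2,\qquad\alpha=\frac1{2048kK\lambda},\qquad s=\frac{8\lambda^3}\alpha .$$
We may assume $128Ks^2\le T$, since otherwise predicting $0$ suffices. Fix $n\le T$. We build an algorithm to which Lemma 3.2 applies.

All $s$ stages run in every round, with independent coins. A stage receives a stream $p=\sum_i\pi_i$ with values in $[0,1]$. Each *piece* $\pi_i\ge0$ is associated with a permanent trial of an earlier stage. It vanishes outside that trial's block $B_i$ and before that trial begins. The first stage receives $p=0$. A stage does two things:

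* It runs a scout on the labels $y_t(1-p_t)$, obtaining streams $a$ and $b$.
* For each piece, it runs a fresh tracker for $F_{B_i}$ on the visits to $B_i$, from the time the piece begins. This tracker receives the labels $y_t\pi_{i,t}$ and produces a stream $g_i$.

The stage passes on
$$p'=\tfrac12\sum_i\pi_ig_i+\tfrac12\bigl(p+(1-p)b\bigr).$$
This stream has values in $[0,1]$. Its pieces are the $\pi_i(1+g_i)/2$ and at most $128K$ new ones, one for each summand of $b$. The algorithm outputs all the streams $p$, $p'$ and $p+(1-p)a$. It uses $(kD\lambda)^{O(1)}Q$ bits.

Fix the sequence and $f\in F$. Given the coins of earlier stages, a stage sees a fixed sequence, so our guarantees apply to it. With probability at least $1-T^{-2}$, all trackers attached to pieces succeed.

Split the regret $\Delta=\langle y,f-p\rangle$ as $\Delta^++\Delta^-$, where
$$\Delta^+=\langle y(1-p),f\rangle,\qquad\Delta^-=\langle y,pf-p\rangle .$$
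Compare each $g_i$ first with $B_i$ and then with $f\cap B_i$. When these trackers succeed, the regret $\Delta'$ of $p'$ satisfies
$$\Delta'\le\Delta-\tfrac12\max(0,\Delta^-)-\tfrac12\langle y(1-p),b\rangle+64KsQ\sqrt n. \tag{3}$$
In particular $\Delta'\le\Delta+E$, where $E=128KsQ\sqrt n$.

Let $\Delta_0=128k\lambda R\sqrt{Dn}$. If $\Delta\le\Delta_0$, then $p$ is already good enough. Suppose $\Delta>\Delta_0$.

* If $\Delta^-\ge\Delta/2$, then (3) gives $\Delta'\le(1-\alpha)\Delta+E$.
* Otherwise one of the $k$ parts of $f$ gains at least $\Delta/(2k)$ on the labels $y(1-p)$, and Lemma 3.4 applies. Under (A), the stream $p+(1-p)a$ has regret at most $1$. Under (B), inequality (3) again gives $\Delta'\le(1-\alpha)\Delta+E$.

Say that a stage *fails* if it reaches the last case and neither (A) nor (B) holds. Given the earlier stages, this has probability at most $1-\lambda^{-2}$. By comparison with a binomial variable and Chebyshev's inequality, at least $\lambda/\alpha$ stages do not fail, with probability at least $3/4$.

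So with probability at least $1/2$, either some stream has regret at most $\Delta_0$, or the final $p'$ has regret at most $ne^{-\lambda}+sE$. Both bounds are $(kD\lambda)^{O(1)}Q\sqrt n$. Apply Lemma 3.2. ∎

### 3.2 Analysis

We now assemble the subproblems.

**Theorem 3.6** *For every $d\ge1$ and $\epsilon>0$ there is $C$ such that the following holds. Let $H$ be a class on $N$ addresses with Littlestone dimension at most $d$, and let $\gamma\ge\max(1,\gamma_2(H))$. Given $k\geq1$ and $T$, put*
$$Q=N^\epsilon\,(k\gamma\log NT)^C .$$
*There is a learner using at most $Q$ bits such that, on every fixed sequence of length $T$, with probability at least $1-1/T$, its regret to every $f\in H_k(X)$ on every interval $I$ is at most $Q\sqrt{|I|}$.*

In other words, consider any decision tree with at most $k$ tests from $H$ that is replaced $c$ times during the sequence. By Cauchy–Schwarz, the learner makes at most $Q\sqrt{(c+1)T}$ more mistakes than this changing tree.

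*Proof.* Let $P$ be the bound of Lemma 3.1 for size $M=(N+1)^d$, norm $\gamma+1$, and an exponent $\epsilon'$ chosen below. We show by induction on $r$ that there is a constant $C_r$, depending only on $r$, with the following property. For all $k$ and all nonempty $Y$ of rank at most $r$, the class $H_k(Y)$ has a $(kP\lambda)^{C_r}$-tracker.

If $r=0$, every $h\in H$ is constant on $Y$, and consequence (a) of Lemma 3.2 applies.

Let $r\ge1$. For each $h\in H$, one of $Y\cap h$ and $Y\setminus h$ has rank at most $r-1$. Call it $\tilde h$. The family $\{\tilde h\}$ has factorization norm at most $\gamma+1$, since one extra coordinate accounts for the complements. Apply Lemma 3.1 to this family, and fix a part $Y'$. Each block lies in some $\tilde h$, so it has rank at most $r-1$. Each block also belongs to $H_P(Y')$.

Let $f\in H_k(Y')$ be built from $h_1,\dots,h_k$. Outside $\tilde h_1\cup\dots\cup\tilde h_k$ all the $h_i$ are constant, and so is $f$. Therefore $f$ or its complement belongs to
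$$F=\{f\in H_k(Y'): f\text{ is covered by at most }kP\text{ blocks}\}.$$

A member $f$ of $F$ that is covered by $B_1,B_2,\dots$ is the disjoint union of the sets
$$(f\cap B_i)\setminus(B_1\cup\dots\cup B_{i-1})\in H_{k'}(B_i),\qquad k'=k+kP^2 .$$
For every block $B$, the class $F_B=H_{k'}(B)$ contains $B$ and $f\cap B$. By induction it has a $(k'P\lambda)^{C_{r-1}}$-tracker. Lemma 3.5, with $kP$ in place of $k$ and $D=P$, gives a tracker for $F$. Consequences (b) and (c) of Lemma 3.2 complete the induction.

Let $r=r(d)$ bound the rank of $X$, and take $\epsilon'=\epsilon/(2dC_r)$. Since $M\le N^{2d}$, the resulting tracker for $H_k(X)$ has the stated form of bound. Finally, predict $1$ with probability $p_t$, using fresh coins. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-2}$ this adds only $O(\sqrt{|I|\log T})$ to the regret on each interval $I$. ∎

The Littlestone dimension of the class of all IP prefixes grows with the address length. The prefix tree can nevertheless be placed on top of any class covered by the theorem.

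**Corollary 3.7** *Let $X$ be the set of binary strings of length $\log N$. Theorem 3.6 also holds when the comparison class consists of the prunings of the prefix tree with at most $k$ leaves, each leaf carrying its own rule from $H_k(X)$.*

Constant rules at the leaves give the IPtrees of [24].

*Proof.* Take the prefixes as blocks, so that $D=1+\log N$, and let $F_B=H_k(B)$. The previous proof supplies their trackers. Both $f$ and $1-f$ are disjoint unions of at most $k$ members of these classes, and
$$\Delta=\langle y(1-p),f\rangle+\langle-yp,1-f\rangle .$$
Use the parameters of Lemma 3.5. Each stage now runs one scout on the labels $y(1-p)$, giving $a,b$, and another on the labels $-yp$, giving $a',b'$. It passes on
$$p'=p+\tfrac12(1-p)(a+b)-\tfrac12p(a'+b')\in[0,1].$$
Always $\Delta'\le\Delta+2$. One of the two terms of $\Delta$ is at least $\Delta/2$. So if $\Delta>\Delta_0$, Lemma 3.4 gives $\Delta'\le(1-\alpha)\Delta+2$ with probability at least $\lambda^{-2}$. Conclude as in Lemma 3.5 and Theorem 3.6. ∎

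## 4 Constructing the Blocks

This section proves Lemma 3.1, and its notation is independent of Section 3. Let $\mathcal A$, $Y$, $M$ and $\gamma$ be as in that lemma.

The key step concerns arbitrary subsets of the members of $\mathcal A$. If these subsets cover the average point many times, then one of them has a large intersection with many members of $\mathcal A$. This fails for the lines of a projective plane, so the norm bound is essential. The proof adapts an idea of Arora, Barak and Steurer [1]: a graph in which small sets expand has few large eigenvalues.

**Lemma 4.1** *For every $\delta>0$ there is $C$ such that the following holds with $P_0=\gamma^CM^\delta$. Choose a subset $Z_A\subseteq A$ for each $A\in\mathcal A$, and suppose $E=\sum_A|Z_A|>0$. Then for some nonempty $Z_A$, at least $E/(P_0|Y|)$ members of $\mathcal A$ each contain at least $|Z_A|/P_0$ points of $Z_A$.*

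*Proof.* Let $\eta=\min(\delta,1)/6$. Define $p<2<p'$ by $1/p=\frac12+\eta$ and $1/p'=\frac12-\eta$. Put $\kappa=p'/p$, and fix an integer $t\ge1$ with $\kappa^{-t}\le\eta$. Set
$$\omega=1+\lceil\log M\rceil,\qquad\xi=8\omega M^{4\eta},\qquad\rho=(2\gamma)^{-2t}M^{-\eta}.$$

*Step 1: make the degrees regular.* Consider the pairs $(A,x)$ with $x\in Z_A$. For some power of two $\alpha$, the family $U$ of sets with $\alpha/2<|Z_A|\le\alpha$ accounts for $E_1\ge E/\omega$ pairs. Keep only these pairs.

Points in fewer than $E_1/(2|Y|)$ of them account for at most half of them. Among the other points there is a set $V$, with all degrees in some range $(\beta/2,\beta]$, that accounts for $E_2\ge E_1/(2\omega)$ pairs. Let $W$ be the $0/1$ matrix of these pairs on $U\times V$. Then
$$\beta\ge\frac E{2\omega|Y|},\qquad|U|\le\frac{4\omega E_2}\alpha,\qquad|V|\le\frac{2E_2}\beta .$$

Let $\Lambda$ be the maximum of $u^{\mathsf T}Wv$ over $\|u\|_p=\|v\|_p=1$, attained at nonnegative vectors $u,v$. Coordinate vectors and constant vectors show that
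$$\Lambda\ge1,\qquad\Lambda^2\ge\frac{E_2^2}{(|U||V|)^{1+2\eta}}\ge\frac{\alpha\beta}\xi. \tag{4}$$
The equality case of Hölder's inequality gives $(Wv)_A=\Lambda u_A^{p-1}$ and $(W^{\mathsf T}u)_x=\Lambda v_x^{p-1}$. Hence
$$w(A,x)=u_AW_{Ax}v_x/\Lambda$$
is a probability distribution with marginals $\mu(A)=u_A^p$ and $\nu(x)=v_x^p$. We work on the supports of $\mu$ and $\nu$.

*Step 2: bound the spectrum.* By the maximality of $\Lambda$, all functions $f,g$ satisfy
$$\mathbb E_w[f(A)g(x)]\le\|f\|_{L_p(\mu)}\|g\|_{L_p(\nu)} .$$
So the conditional expectation operator $(\mathsf Eg)(A)=\mathbb E_w[g(x)\mid A]$ and its adjoint are contractions from $L_p$ to $L_{p'}$. They are also positive contractions from $L_1$ to $L_1$.

Index the space $L_s$ by $\theta=1-1/s$. By Riesz–Thorin interpolation, both operators are contractions from index $\theta$ to index $\kappa\theta$ whenever $\theta\le1/p'$.

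Let $\mathsf E_t$ apply $\mathsf E$ and its adjoint alternately, $t$ times in all, starting with $\mathsf E$. Since $1/(2\kappa)\le1/p'$, it is a contraction from index $\kappa^{-t}/2$ to $L_2$. If $\sigma_i$ are the singular values of $\mathsf E$ on $L_2$, it follows that
$$\sum_i\sigma_i^{2t}=\sum_x\frac{\|\mathsf E_t1_x\|_2^2}{\nu(x)}\le\sum_x\nu(x)^{1-\kappa^{-t}}\le M^\eta. \tag{5}$$

*Step 3: many points lie in many sets.* Let $L$ be the set of points $x$ with $\mu\{A:x\in A\}<\rho$. Define matrices
$$G_{Ax}=\sqrt{\mu(A)\nu(x)}\;1[x\in A\cap L],\qquad\widehat W_{Ax}=\frac{w(A,x)}{\sqrt{\mu(A)\nu(x)}} .$$
The singular values of $\widehat W$ are the $\sigma_i$. Since $w$ is supported on pairs with $x\in A$, the entrywise inner product of $G$ and $\widehat W$ is $\nu(L)$.

Write $\|\cdot\|_{S_j}$ for the $\ell_j$ norm of the singular values. The factorization of $\mathcal A$ expresses $G$ as a product of two matrices of Frobenius norm at most $\sqrt\gamma$, so $\|G\|_{S_1}\le\gamma$. The definition of $L$ gives $\|G\|_{S_2}^2\le\rho$. Hölder's inequality for singular values and (5) yield
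$$\nu(L)\le\|G\|_{S_1}^{1-1/t}\,\|G\|_{S_2}^{1/t}\,\|\widehat W\|_{S_{2t}}\le\gamma\,(\rho M^\eta)^{1/(2t)}=\tfrac12 .$$

*Step 4: return to counting.* A row of $W$ has at most $\alpha$ ones, so $\Lambda u_A^{p-1}\le\alpha^{1/p'}$. Raising this to the power $p'$ and using (4) gives
$$\mu(A)\le\alpha/\Lambda^{p'}\le\alpha/\Lambda^2\le\xi/\beta. \tag{6}$$

On the support of $w$ we have $w(x\mid A)\,w(A\mid x)=(u_Av_x)^{2-p}/\Lambda^2\le\Lambda^{-2}$. A column has at most $\beta$ ones, so $w(A\mid x)\ge1/(4\beta)$ with probability at least $3/4$. Therefore, with probability at least $1/4$,
$$x\notin L\quad\text{and}\quad w(x\mid A)\le4\beta/\Lambda^2\le4\xi/\alpha .$$
Fix $A$ for which the set $Z\subseteq Z_A$ of such points has conditional probability at least $1/4$. Then $|Z|\ge\alpha/(16\xi)\ge|Z_A|/(16\xi)$.

Since $Z$ avoids $L$, a set $A'$ drawn from $\mu$ satisfies $\mathbb E|A'\cap Z|\ge\rho|Z|$. So $|A'\cap Z|\ge\rho|Z|/2\ge\rho|Z_A|/(32\xi)$ with probability at least $\rho/2$. By (6), the number of such sets $A'$ is at least
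$$\frac{\rho\beta}{2\xi}\ge\frac{\rho E}{4\omega\xi|Y|}.$$
Thus any $P_0\ge32\omega\xi/\rho=256\,\omega^2(2\gamma)^{2t}M^{5\eta}$ works. ∎

*Proof of Lemma 3.1.* Write $\|\mathcal A\|=\sum_{A\in\mathcal A}|A|$. Let $r=\lfloor4/\epsilon\rfloor+1$, and take $P_0$ from Lemma 4.1 with $\delta=\epsilon/(8r)$. Put
$$J=\lfloor P_0\ln M\rfloor+1,\qquad s=\lceil2JM^{\epsilon/2}\ln(4M)\rceil .$$

We first find a subfamily $\mathcal A'$ with $\|\mathcal A'\|\le M^{-\epsilon/2}\|\mathcal A\|$, and a *residue* $Z_A$ for each $A\in\mathcal A$. The residue is obtained by subtracting at most $J$ members of $\mathcal A'$ from $A$, and the residues satisfy
$$\sum_A|Z_A|\le sP_0|Y|. \tag{7}$$

Say that a set *helps* a nonempty $Z$ if it contains at least $|Z|/P_0$ points of $Z$. Call $Z$ *popular* if it is nonempty and at least $s$ members of $\mathcal A$ help it.

Start with $Z_A=A$ and repeat the following $J$ times. Choose a subfamily of total size at most $2\ln(4M)\|\mathcal A\|/s$ that contains a helper for every popular residue. Then subtract one chosen helper from each popular residue.

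Such a subfamily exists. Include each member of $\mathcal A$ independently with probability $\min(1,\ln(4M)/s)$. The chance of missing some popular residue is at most $1/4$, and the chance of exceeding the size bound is at most $1/2$.

Let $\mathcal A'$ be the union of the $J$ subfamilies. It has the required total size. An unpopular residue never changes again, and a residue that was popular in every repetition ends with size at most $M(1-1/P_0)^J<1$. So no final residue is popular, and Lemma 4.1 gives (7).

Now iterate, with $\mathcal A_0=\mathcal A$ and $\mathcal A_{i+1}=\mathcal A_i'$. Since $\|\mathcal A_r\|\le M^{2-r\epsilon/2}<1$, the family $\mathcal A_r$ has no nonempty member. Take as blocks the nonempty residues from the levels $0,\dots,r-1$.

A member of $\mathcal A_i$ is covered by its residue and at most $J$ members of $\mathcal A_{i+1}$. So every member of $\mathcal A$ is covered by at most $(J+1)^r$ blocks. By (7) and Markov's inequality, at least half the points of $Y$ lie in at most $2rsP_0$ blocks. Both numbers are at most $\gamma^CM^\epsilon$ for a suitable $C=C(\epsilon)$.

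Let these points form the first part, and restrict the blocks to it. Repeat the construction on the remaining points. ∎

## 5 A Lower Bound and the Characterization

The lower bound needs no assumption on Littlestone dimension. A large determinant yields many orthogonal ways to bias the labels, each of which rewards some rule. A learner with little memory cannot detect most of these biases.

The detection bound is closely related to that of Dagan and Shamir [7], and we follow them in cutting the stream into batches. We give a direct proof because our biases are normalized in $L_2$, while theirs are normalized in $L_\infty$.

**Theorem 5.1** *There is an absolute constant $c>0$ such that the following holds. Let $H$ be a class on $N$ addresses that contains a nonempty set. Consider any learner using $S$ bits, put $S'=S+\lceil\log(2T+1)\rceil$, and suppose $T\ge N^4S'$. Then for some i.i.d. source, with probability at least $1/2$, the regret to the best member of $H$ after $T$ rounds is at least*
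$$\Bigl(\frac{c\,\gamma_2(H)}{\sqrt{S'}\,\log^{3/2}N}-8\Bigr)\sqrt T .$$

*Proof.* *The sources.* Take an $m\times m$ submatrix with determinant $\pm\Lambda^m$, where $\Lambda=\operatorname{detlb}(H)\ge1$. Gram–Schmidt applied to its rows gives orthonormal vectors $\Phi_h\in\mathbb R^m$. The numbers $\langle h,\Phi_h\rangle$ lie in $(0,m]$ and have product $\Lambda^m$.

Let $G$ be the set of rows with $\langle h,\Phi_h\rangle\ge\Lambda/2$, and let $g=|G|$. From $\Lambda^m\le m^g(\Lambda/2)^{m-g}$ we get $g\ge m/\log(2m)$.

The functions $\phi_h=\sqrt m\,\Phi_h$ are orthonormal under the uniform distribution on the $m$ points. Set
$$b=mS',\qquad\beta=\frac1{20}\sqrt{\frac g{TS'}},\qquad\text{so that}\qquad\beta b\sqrt m\le\frac1{20}.$$
Under the source $P_h$, the point $x$ is uniform and $\mathbb E[y\mid x]=\beta\phi_h(x)$. Under $P_0$, the point is uniform and the label is an independent fair sign.

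Add to the learner a counter for its own gain, so that it uses $S'$ bits. Cut the stream into at most $2T/b$ batches of $b$ rounds, padding the last with examples that the learner ignores.

*One batch.* Fix the state at the start of a batch, and let $\Sigma$ be the state at its end. The likelihood ratio of the batch under $P_h$ against $P_0$ is
$$L_h=\prod_{i\le b}\bigl(1+\beta y_i\phi_h(x_i)\bigr)=1+\beta\sqrt b\,\zeta_h+R_h,\qquad\zeta_h=\frac1{\sqrt b}\sum_{i\le b}y_i\phi_h(x_i).$$
The terms of the expanded product are orthogonal under $P_0$. Hence
$$\mathbb E_0R_h^2=(1+\beta^2)^b-1-b\beta^2\le b^2\beta^4 .$$

For a unit vector $v\in\mathbb R^G$, the function $\psi=\sum_hv_h\phi_h$ has mean square $1$ and satisfies $|\psi|\le\sqrt m$. Therefore
$$\mathbb E_0\exp\bigl(\sqrt{S'}\langle v,\zeta\rangle\bigr)=\bigl(\mathbb E_x\cosh(\psi(x)/\sqrt m)\bigr)^b\le(1+1/m)^b\le e^{S'}.$$
Let $\pi(\sigma)=P_0(\Sigma=\sigma)$. Jensen's inequality, conditional on $\Sigma=\sigma$ and with the best choice of $v$, gives
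$$\|\mathbb E_0[\zeta\mid\Sigma=\sigma]\|\le\frac{S'+\ln(1/\pi(\sigma))}{\sqrt{S'}} .$$
The function $z\mapsto(S'+\ln z)^2$ is increasing and concave for $z\ge1$, and $\mathbb E_0[1/\pi(\Sigma)]\le2^{S'}$. Thus
$$\mathbb E_0\|\mathbb E_0[\zeta\mid\Sigma]\|^2\le3S'.$$

The likelihood ratio of $\Sigma$ is $\bar L_h=\mathbb E_0[L_h\mid\Sigma]$. It is at least $1-\beta b\sqrt m\ge1/2$ and has mean $1$. So the Kullback–Leibler divergence $-\mathbb E_0\ln\bar L_h$ is at most $\mathbb E_0(\bar L_h-1)^2$. Its average over $h\in G$ is at most
$$\frac{6\beta^2bS'}g+2b^2\beta^4\le\frac{7\beta^2bS'}g .$$

*The whole stream.* The states at batch boundaries form a Markov chain under each source. In the chain rule for $\mathrm{KL}(P_0\,\|\,P_h)$ on these states, the starting states are averaged under $P_0$, which does not depend on $h$. Hence for some $h\in G$ this divergence is at most $14\beta^2TS'/g=0.035$. By Pinsker's inequality, the laws of the final gain counter under $P_0$ and $P_h$ are within total variation distance $0.14$.

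Under $P_0$ the gain is a martingale with variance at most $T$. So under $P_h$ it is at most $4\sqrt T$, except with probability $1/16+0.14$. By Chebyshev's inequality, the rule $h$ gains at least $\beta T\Lambda/(2\sqrt m)-4\sqrt T$ under $P_h$, except with probability $1/16$. Finally,
$$\frac{\beta T\Lambda}{2\sqrt m}\ge\frac\Lambda{40}\sqrt{\frac T{S'\log(2m)}},$$
and $\Lambda=\Omega(\gamma_2(H)/\log N)$ by Fact 2.1. ∎

We can now state the characterization. In it, $X$ ranges over the finite subsets of a possibly infinite universe, $N=|X|\geq2$, and $H$ is the restriction of $\mathcal H$ to $X$. The learner knows $X$.

**Theorem 5.2** *Let $\mathcal H$ be a class of finite Littlestone dimension. The following are equivalent.*

1. *(Discrepancy.) For every $\epsilon>0$ there is $C$ such that the discrepancy of $H$ on every $X$ is at most $CN^\epsilon$.*
2. *(Tracking.) For every $\epsilon>0$ there is $C$ such that, for all $X$, $k$ and $T$, some learner uses at most $Q=Ck^C(NT)^\epsilon$ bits and has the following guarantee. On every fixed sequence, with probability at least $2/3$, its regret to $H_k(X)$ is at most $Q\sqrt{|I|}$ on every interval $I$.*
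3. *(Learning.) For every $\epsilon>0$ there is $C$ such that, for all $X$ and $T$, some learner uses at most $Q=C(NT)^\epsilon$ bits and has the following guarantee. On every i.i.d. source, with probability at least $2/3$, its regret to $H$ is at most $Q\sqrt T$.*

*Proof.* Under (1), Fact 2.1 gives $\gamma_2(H)\le N^{o(1)}$, uniformly in $X$. Theorem 3.6 then gives (2). Conditioning on the sample shows that (2) implies (3).

Assume (3) with $\epsilon<1/7$, and take $T=N^5$. For large $N$ we have $S'=O(N^{6\epsilon})\le N$, so Theorem 5.1 applies. Events of probability $1/2$ and $2/3$ intersect, so $\gamma_2(H)=O(N^{9\epsilon}\log^{3/2}N)$. Since $\log|H|=O(\log N)$, Fact 2.1 bounds the discrepancy by $O(N^{10\epsilon})$. This proves (1). ∎

**Discussion and Implications** The implication from (3) to (2) does not mention discrepancy. Suppose a Littlestone class has any near-optimal small-space learner for i.i.d. data. Then it has one that also handles arbitrary orderings, changing targets and decision trees of subpolynomial size. That learner can always be built from experts and a cache of blocks, the design proposed in [24].

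Now return to the projective plane of order $q$, with $N=q^2+q+1$. The class of single points has $\gamma_2=1$, so Theorem 3.6 tracks it in subpolynomial space. The class of lines can be learned from noiseless data with two mistakes and two stored points. But every singular value of its incidence matrix is at least $\sqrt q$, so $\gamma_2\ge\sqrt q$. By Theorem 5.1, regret $N^{o(1)}\sqrt T$ at $T=N^5$ requires $N^{1/2-o(1)}$ bits.

## 6 Other Related Work

Hambardzumyan, Hatami and Hatami [14] conjectured that a Boolean matrix of bounded factorization norm is a short signed sum of block-diagonal all-ones patterns. Goh and Hatami [12] proved a bound of $2^{O(\gamma^7)}\log^2N$ terms, using Littlestone dimension in the proof. That bound becomes trivial once $\gamma$ is as large as $\log N$. Lemma 3.1 gives only a cover, but it remains useful for all $\gamma=N^{o(1)}$. It also defines each block from few members of the class, which is what permits the recursion.

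Following Raz [21], many memory lower bounds have been proved for learning from random examples. Gonen, Lovett and Moshkovitz [13] relate bounded-memory learning in the realizable setting to statistical query dimension. They ask whether a number of examples subpolynomial in the size of the class suffices, while we ask for nearly the optimal rate under noise. Factorization norms also govern query release in non-interactive local privacy, where Edmonds, Nikolov and Ullman [10] apply them to agnostic learning.

## 7 Conclusion

For classes of finite Littlestone dimension on known finite address spaces, discrepancy determines whether nearly optimal tracking is possible in subpolynomial memory. The proof extracts a block hierarchy from the factorization norm and runs experts and paging on it.

The result concerns memory only. The block tables may be large, and the exponent in Theorem 3.6 grows rapidly with $d$ and $1/\epsilon$. The upper bound assumes an oblivious adversary, and the lower bound concerns regret in probability rather than in expectation. We leave open whether $N^\epsilon$ can be replaced by a polylogarithm, and whether Theorem 5.2 holds for all classes of finite VC dimension. Lemma 3.1 and Theorem 5.1 already apply to those classes.
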